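# Nested inference from a sample of vertices: optimal rates and applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimum of a dense constraint satisfaction problem can be estimated within $\varepsilon$ from $O(\varepsilon^{-2})$ random variables. We determine the corresponding number for problems with $k$ nested maximizations, minimizations, summations or expectations over an alphabet of size $q$. For every fixed depth it is $\Theta(\varepsilon^{-2})$ in the accuracy and $\Theta(\log^{k+1}q)$ in the alphabet, and the product of the two is correct up to a power of $\log(1/\varepsilon)$. The proof carries the certificate of the generalized conditional gradient method through the stages. We apply the result to marginal MAP and to multi-agent control on arbitrary networks.

## 1 Nested inference on a sample of vertices

Let $V$ be a set of $N$ vertices. At each of $k$ stages a public signal $\omega_j$ is revealed, and then every vertex receives a label in $[q]$, where $q\ge2$. The signals take finitely many values and have a fixed joint law. They may be absent.

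Put $Z_j=V\times[q]^j$. After $j$ stages, a configuration $x$ on a set $S$ of $n$ vertices defines the measure $\pi_x=\frac1n\sum_{v\in S}\delta_{(v,x_v)}$ on $Z_j$. For $j=0$ this is the uniform measure $\mu_S$. The final payoff is
$$f(\pi)=\sum_{z_1,\dots,z_r\in Z_k}W(z_1,\dots,z_r)\,\pi(z_1)\cdots\pi(z_r),$$
where $r\ge2$ and $W$ is any symmetric function with $|W|\le1$.

Stage $j$ has a parameter $\beta_j\in[-\infty,\infty]$ and reference laws $p_j(\cdot|z)$ on $[q]$, for $z\in Z_{j-1}$. The function $W$ may depend on all the signals, and $p_j$ on $\omega_1,\dots,\omega_j$. We leave this dependence out of the notation. Starting from $U_k^S(x)=f(\pi_x)$, define
$$U^S_{j-1}(x)=\mathbb E_{\omega_j}\Big[\frac1{n\beta_j}\log\sum_{y\in[q]^S}e^{n\beta_jU_j^S(x,y)}\prod_{v\in S}p_j(y_v|v,x_v)\Big],\tag{1}$$
where the expectation is conditional on the earlier signals. At $\beta_j=+\infty$, $-\infty$ and $0$, the bracket is read as its limit: a maximum over the support, a minimum over the support, or a mean. This is the power-sum formulation of inference [17]. The value of the problem on $S$ is $U^S=U_0^S$.

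The *vertex sample complexity* $n(\varepsilon)$ is the least $n_0$ such that $\mathbb E|U^S-U^V|\le\varepsilon$ for every instance with parameters $(k,q,r)$, whenever $S$ is a uniformly random subset of a fixed size $n\ge n_0$.

This quantity has been studied since [12, 1] for one maximization, and since [16] for one summation. For one maximization over a fixed alphabet, the order $\varepsilon^{-2}$ was obtained recently [5, 6, 14]. Marginal MAP, minimax inference and sequential decision problems have $k\ge2$, and to our knowledge their sample complexity has remained undetermined. We prove that, for fixed $k$ and $r$ and all sufficiently small $\varepsilon$,
$$c\,\frac{\log^{k+1}q}{\varepsilon^2}\ \le\ n(\varepsilon)\ \le\ \frac{C}{\varepsilon^2}\min\Big\{q^k\log q,\ \log^{k+1}q\,\log^{4k+3}\frac1\varepsilon\Big\}.\tag{2}$$
Nesting therefore leaves the exponent of the accuracy unchanged, while each stage costs one factor $\log q$.

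Our tool is the partial linearization of Bredies, Lorenz and Maass [9], with the certificate attached to it by Rakotomamonjy, Flamary and Courty [22]. One linearizes the coupling term of a composite objective and keeps its convex term exact. In (1) the convex term is an entropy or a constraint. If $U_j^S$ is replaced by a linear function $\langle c,\pi\rangle$, the bracket equals $\langle\varphi_j(c),\pi_x\rangle$, where
$$\varphi_j(c)(z)=\frac1{\beta_j}\log\sum_{b\in[q]}p_j(b|z)\,e^{\beta_jc(z,b)}.$$
This value is again linear, so it can serve as a linearization at the preceding stage. Algorithm 1 collects the linearizations that arise. It is used only in the analysis.

> **Algorithm 1: Backward partial linearization**
>
> 1. Fix $T\subseteq V$ with $m$ vertices, and restrict every $Z_j$ to $T$.
> 2. Let $\mathcal C_k$ be the set of functions $z\mapsto r\sum_{u\in Z_k^{r-1}}W(z,u)\lambda_u$, where $0\le\lambda_u\le(2/m)^{r-1}$ and $\sum_u\lambda_u\le1$.
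> 3. For $j=k,\dots,1$, let $\mathcal C_{j-1}=\mathbb E_{\omega_j}\operatorname{conv}\varphi_j(\mathcal C_j)$, where the expectation is a weighted Minkowski sum.

## 2 Convergence analysis

We first write one stage as a composite problem. Suppose $\beta_j\ge0$. For a law $\rho$ on $[q]$, let $g_z(\rho)=\mathrm{KL}(\rho\,\|\,p_j(\cdot|z))/\beta_j$. For $\beta_j=\infty$, $g_z$ is the convex indicator of the laws supported in the support of $p_j(\cdot|z)$. For $\beta_j=0$, it is the convex indicator of $\{p_j(\cdot|z)\}$.

Given laws $\rho=(\rho_z)$, write $(\pi\otimes\rho)(z,b)=\pi(z)\rho_z(b)$ and $g_\pi(\rho)=\sum_z\pi(z)g_z(\rho_z)$. The Gibbs variational principle gives
$$\max_\rho\ \langle c,\pi\otimes\rho\rangle-g_\pi(\rho)=\langle\varphi_j(c),\pi\rangle.\tag{3}$$

Fix an order on the vertices. For a law $P$ on $[q]^S$, let $\rho(y)$ list the conditional laws of each $y_v$ given the labels of the preceding vertices. By the same principle and the chain rule for relative entropy, the bracket in (1) equals
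$$\max_P\ \mathbb E_{y\sim P}\big[U_j^S(x,y)-g_{\pi_x}(\rho(y))\big].\tag{4}$$
Both formulas are immediate when $\beta_j\in\{0,\infty\}$.

Write $\Psi_{\mathcal C}(\nu)=\sup_{c\in\mathcal C}\langle c,\nu\rangle$.

**Proposition 2.1.** *Let $\mathcal C,\mathcal P\subset\mathbb R^Z$ be compact and convex, and let $g$ be convex and continuous on $\mathcal P$. Put $\ell(c)=\max_{\nu\in\mathcal P}\langle c,\nu\rangle-g(\nu)$. For every $\nu_0$,*
$$\min_{\nu\in\mathcal P}\ \Psi_{\mathcal C}(\nu_0-\nu)+g(\nu)=\max_{c\in\mathcal C}\ \langle c,\nu_0\rangle-\ell(c).$$

*Proof.* Apply the minimax theorem to the convex-concave function $(\nu,c)\mapsto\langle c,\nu_0-\nu\rangle+g(\nu)$. ∎

Each $c$ on the right gives the lower bound obtained by linearizing the first term and keeping $g$. This is the certificate of [22, Lemma 2.4]. The proposition says that it is exact for a suitable linearization, which is the nonsmooth form of [22, Proposition 2.1].

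### 2.1 Intermediate results and a certificate for two vertex sets

Fix $T$ and the sets of Algorithm 1, and write $\Psi_j=\Psi_{\mathcal C_j}$. For every $\beta_j$ we have $\varphi_j(0)=0$ and
$$|\varphi_j(c)(z)-\varphi_j(c')(z)|\le\max_b|c(z,b)-c'(z,b)|.\tag{5}$$
Thus each $\mathcal C_j$ is compact, convex, contains $0$, and is bounded by $r$ in the supremum norm. In particular, $\Psi_j$ is nonnegative and subadditive.

**Definition.** For $\mathcal A\subset\mathbb R^{Z_j}$, let
$$\kappa(\mathcal A)=\sup\ \mathbb E\,\Psi_{\mathcal A}\Big(\frac1m\sum_{v\in T}\xi_v\Big).$$
The supremum is over martingale difference sequences in which $\xi_v$ is supported on $\{v\}\times[q]^j$ and $\|\xi_v\|_1\le1$. Let $\kappa_j$ be the maximum of $\kappa(\mathcal C_j)$ over the signal histories.

Note that $\kappa(-\mathcal A)=\kappa(\mathcal A)$. Suppose that labels $y$ are drawn on $n\ge m/2$ vertices, with successive conditional laws $\rho$. Then $\pi_{x,y}-\pi_x\otimes\rho$ is a sum of martingale differences, one per vertex, each of $\ell_1$ norm at most $2/n\le4/m$. Hence
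$$\mathbb E\,\Psi_{\mathcal A}\big(\pm(\pi_{x,y}-\pi_x\otimes\rho)\big)\le4\kappa(\mathcal A).\tag{6}$$

**Lemma 2.2.** *Let $S,S'\subseteq T$ have at least $m/2$ vertices each. For every $j$, every signal history, and all configurations $x$ on $S$ and $x'$ on $S'$,*
$$U_j^S(x)-U_j^{S'}(x')\le\Psi_j(\pi_x-\pi_{x'})+e_j,\qquad e_j=8\sum_{i>j}\kappa_i.$$

*Proof.* We use backward induction and write $\pi=\pi_x$, $\pi'=\pi_{x'}$.

For $j=k$, change the $r$ arguments of $W$ one at a time. This gives $f(\pi)-f(\pi')=\langle c,\pi-\pi'\rangle$, where $c$ corresponds to the weights
$$\lambda=\frac1r\sum_{i=0}^{r-1}\pi^{\otimes i}\otimes\pi'^{\otimes(r-1-i)}.$$
The atoms of $\pi$ and $\pi'$ have mass at most $2/m$, so $c\in\mathcal C_k$.

Assume the claim at level $j$. Take $x,x'$ at level $j-1$ and fix $\omega_j$. Let $\Delta$ be the bracket of (1) for $(S,x)$ minus the bracket for $(S',x')$.

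Suppose first that $\beta_j\ge0$. Draw $y$ from a maximizer of (4) on $S$, and put $\rho=\rho(y)$. By Proposition 2.1 and (3), for each $y$ there are laws $\rho'$ on the vertices of $S'$ such that
$$\begin{aligned}\Psi_j(\pi\otimes\rho-\pi'\otimes\rho')+g_{\pi'}(\rho')&=\max_{c\in\mathcal C_j}\ \langle c,\pi\otimes\rho\rangle-\langle\varphi_j(c),\pi'\rangle\\&\le g_\pi(\rho)+\max_{c\in\mathcal C_j}\langle\varphi_j(c),\pi-\pi'\rangle.\end{aligned}\tag{7}$$
Given $y$, draw the labels $y'$ independently from $\rho'$. For each $y$ this product law is a candidate in (4) on $S'$. Therefore
$$\Delta\le\mathbb E\big[U_j^S(x,y)-U_j^{S'}(x',y')-g_\pi(\rho)+g_{\pi'}(\rho')\big].$$
Apply the induction hypothesis and split
$$\pi_{x,y}-\pi_{x',y'}=(\pi_{x,y}-\pi\otimes\rho)+(\pi\otimes\rho-\pi'\otimes\rho')+(\pi'\otimes\rho'-\pi_{x',y'}).$$
Use (6) for the first term, (7) for the second, and (6) conditionally on $y$ for the third. The penalties cancel, and
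$$\Delta\le\max_{c\in\mathcal C_j}\langle\varphi_j(c),\pi-\pi'\rangle+8\kappa_j+e_j.\tag{8}$$

If $\beta_j<0$, read the induction hypothesis as
$$(-U_j^{S'})(x',y')-(-U_j^S)(x,y)\le\Psi_{-\mathcal C_j}(\pi_{x',y'}-\pi_{x,y})+e_j.$$
Apply the preceding argument with parameter $-\beta_j$, with the set $-\mathcal C_j$, and with $S,S'$ exchanged. Negating both the parameter and the argument negates the bracket and $\varphi_j$, so the conclusion is again (8).

Finally, average (8) over $\omega_j$. By step 3 of Algorithm 1, the mean of the maximum is $\Psi_{j-1}(\pi-\pi')$. ∎

The sets $\mathcal C_j$ depend on $T$ but not on $S$, so we can now choose $S$ at random.

**Lemma 2.3.** *If $S$ is a uniformly random subset of $T$ of size $n\ge m/2$, then*
$$\mathbb E|U^S-U^T|\le8\sum_{j=1}^k\kappa_j+4\kappa_0+\frac{2r}{\sqrt m}.$$

*Proof.* Lemma 2.2, used in both directions, gives
$$|U^S-U^T|\le e_0+\Psi_0(\mu_S-\mu_T)+\Psi_0(\mu_T-\mu_S).$$
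Let $R$ contain each vertex of $T$ independently with probability $n/m$. Obtain $S$ from $R$ by adding or deleting uniformly random vertices until the size is $n$. Then
$$\mu_S-\mu_T=\frac1n\sum_{v\in T}\Big(\mathbf 1_R(v)-\frac nm\Big)\delta_v+\zeta,\qquad\mathbb E\|\zeta\|_1=\frac{\mathbb E\big||R|-n\big|}n\le\frac1{\sqrt m}.$$
Each of the two $\Psi_0$ terms therefore has mean at most $2\kappa_0+r/\sqrt m$. ∎

### 2.2 Proof of convergence

We use the following contraction inequality, in which the $\sigma$'s are independent uniform signs.

**Proposition 2.4** (Maurer [20]). *Let $\psi_i$ be real functions and $\phi_i$ vector functions on a countable set, with $|\psi_i(s)-\psi_i(s')|\le\|\phi_i(s)-\phi_i(s')\|_2$ for all $i,s,s'$. Then*
$$\mathbb E\sup_s\sum_i\sigma_i\psi_i(s)\le\sqrt2\ \mathbb E\sup_s\sum_{i,b}\sigma_{ib}\,\phi_i(s)_b.$$

By continuity it applies to our compact sets. Define $\Gamma(\mathcal A)=\frac1m\mathbb E\,\Psi_{\mathcal A}(\sigma)$, with one sign for each coordinate of $\mathcal A$.

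**Lemma 2.5.** *For every bounded $\mathcal A$, $\kappa(\mathcal A)\le\Gamma(\mathcal A)$. Moreover, with $Q=q^k$,*
$$\Gamma(\mathcal C_j)\le2^{(k-j)/2}\,r\sqrt{2rQ\log(2Q)/m}.$$

*Proof.* Given the whole sequence $\xi$, draw the blocks $\sigma_v\in\{\pm1\}^{q^j}$ independently, with density $1+\langle\sigma_v,\xi_v\rangle$ relative to the uniform law. This density is nonnegative because $\|\xi_v\|_1\le1$, and $\mathbb E[\sigma_v|\xi]=\xi_v$. For every fixed sign vector, the martingale property gives $\mathbb E\prod_v(1+\langle\sigma_v,\xi_v\rangle)=1$. So $\sigma$ is uniform, and Jensen's inequality gives $\kappa\le\Gamma$.

Convex hulls do not change $\Gamma$, and $\Gamma$ is linear under weighted Minkowski sums. By (5) and Proposition 2.4, each pass through step 3 multiplies the bound on $\Gamma$ by at most $\sqrt2$.

It remains to treat $j=k$. Put $G_u=\sum_z\sigma_zW(z,u)$, so that $\mathbb Ee^{tG_u}\le e^{t^2mQ/2}$. Convexity of the exponential gives
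$$\mathbb E\exp\Big(t\sup_\lambda\sum_u\lambda_uG_u\Big)\le1+(2/m)^{r-1}\sum_u\mathbb Ee^{tG_u}\le(2Q)^re^{t^2mQ/2}.$$
Taking logarithms and optimizing over $t>0$ bounds the expected supremum by $\sqrt{2mQr\log(2Q)}$. Multiply by $r/m$. ∎

**Theorem 2.6.** *For every instance and a uniformly random set $S$ of $n$ vertices,*
$$\mathbb E|U^S-U^V|\le125\,r^{3/2}\sqrt{\frac{(2q)^k\log(2q^k)}n}.$$

*Proof.* Let $S_l$ consist of the first $\min(2^ln,N)$ vertices in a uniformly random ordering of $V$. Given $T=S_{l+1}$, the set $S_l$ is a uniformly random subset of at least half its size. If $S_l\ne V$, then $2^ln\le m\le2^{l+1}n$. Lemmas 2.3 and 2.5 give
$$\mathbb E|U^{S_l}-U^{S_{l+1}}|\le25\cdot2^{k/2}\,r\sqrt{2rQ\log(2Q)/(2^ln)}.$$
Sum over $l\ge0$. ∎

### 2.3 Optimal rates in the alphabet and the depth

To reduce the dependence on $q$, we estimate $\kappa_j$ through metric entropy. Let $H(\mathcal A,\delta)$ be the logarithm of the largest size of a subset of $\mathcal A$ whose points are more than $\delta$ apart in the supremum norm. It does not increase under passage to a subset or, by (5), under $\varphi_j$. Only the convex hull and the average in step 3 have a cost.

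**Lemma 2.7.** *Let the sets $\mathcal A_\omega\subset[-1,1]^M$ contain $0$. Suppose $H(\mathcal A_\omega,\delta)\le D\delta^{-2}\log^s(e/\delta)$ for all $\omega$ and all $\delta\in(0,1]$, where $D\ge1$ and $s\ge0$. Then $\mathcal C=\mathbb E_\omega\operatorname{conv}\mathcal A_\omega$ satisfies*
$$H(\mathcal C,\delta)\le C_s\,D\log(2M)\,\delta^{-2}\log^{s+3}(e/\delta).$$

*Proof.* Put $J=\lceil\log_2(8/\delta)\rceil$. Approximate $a\in\mathcal A_\omega$ successively in nets of radii $2^{-l}$, $0\le l\le J$, starting from the net $\{0\}$. This writes $a$ as $\sum_{l=1}^Jd_l$ up to an error of $\delta/8$, with $\|d_l\|_\infty\le3\cdot2^{-l}$. For a given $\omega$, the increment $d_l$ takes at most $\exp(2D4^l\log^s(e2^J))$ values.

Each $c\in\mathcal C$ equals $\mathbb Ea$ for a random pair $(\omega,a)$, where $\omega$ has the prescribed law and $a\in\mathcal A_\omega$. Replace each $\mathbb Ed_l$ by the mean of
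$$t_l=\big\lceil2\log(2M)\,(48J2^{-l}/\delta)^2\big\rceil$$
independent copies, and call the sum of these means $\hat c$. By Hoeffding's lemma, each replacement has expected error at most $3\cdot2^{-l}\sqrt{2\log(2M)/t_l}\le\delta/(16J)$. Markov's inequality gives $\|c-\hat c\|_\infty\le\delta/4$ with probability at least $1/2$.

Do this for all points of a $\delta$-separated subset of $\mathcal C$, using the same sampled $\omega$'s for every point. For some outcome at least half of the points are approximated, and their approximants are distinct. Once the $\omega$'s are fixed, the logarithm of the number of possible approximants is at most $\sum_l2t_lD4^l\log^s(e2^J)$. The ceiling at most doubles $t_l$, and the bound follows. ∎

Put $\Lambda=\log(2mq^k)$. The set $\mathcal C_k/r$ lies in the convex hull of $0$ and the functions $W(\cdot,u)$, which together number at most $e^{r\Lambda}$. Repeated use of Lemma 2.7 gives, for $1\le j\le k$,
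$$H(\mathcal C_j/r,\delta)\le C_{k-j}\;r\,\Lambda^{k-j+2}\,\delta^{-2}\log^{3(k-j+1)}(e/\delta).\tag{9}$$
The last hull costs nothing, because $\kappa_0\le\max_{\omega_1}\kappa(\varphi_1(\mathcal C_1))$.

The process $c\mapsto\frac1m\sum_v\langle c,\xi_v\rangle$ is 1-Lipschitz in the supremum norm. By Azuma's inequality, its increments are subgaussian with parameter $\|c-c'\|_\infty/\sqrt m$. For $0\in\mathcal A\subset[-1,1]^{Z_j}$ and $0<\alpha\le1$, Dudley's entropy bound therefore gives
$$\kappa(\mathcal A)\le C\Big(\alpha+m^{-1/2}\int_\alpha^1\sqrt{H(\mathcal A,\delta)}\,d\delta\Big).\tag{10}$$

**Theorem 2.8.** *If $\eta=\big(r\log^{k+1}(2nq^k)/n\big)^{1/2}\le1$, then*
$$\mathbb E|U^S-U^V|\le C_k\,r\,\eta\,\log^{3k/2+1}(e/\eta).$$

*Proof.* Use the sets $S_l$ from the proof of Theorem 2.6, and take $\alpha=2^{-l/2}\eta$ at step $l$. Then $\Lambda\le(l+2)\log(2nq^k)$ and $\log(e/\alpha)\le(l+1)\log(e/\eta)$. By (9), (10) and Lemma 2.3, step $l$ contributes at most
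$$C_k\,(l+2)^{2k+2}\,2^{-l/2}\,r\eta\log^{3k/2+1}(e/\eta).$$
This is summable in $l$. ∎

For $n=A\log^{k+1}q$ with $A\ge2$, we have $\eta^2=O_{k,r}(A^{-1}\log^{k+1}A)$. Taking $A=C\varepsilon^{-2}\log^{4k+3}(1/\varepsilon)$ completes the upper bound in (2).

The repeated convex hulls can be avoided when there is neither an opponent nor a public signal. The dependence on the depth then becomes polynomial.

**Theorem 2.9.** *Suppose there are no public signals and every $\beta_j\ge0$. If $\eta=\sqrt{r/n}\,\log(2nq^k)\le1$, then, with an absolute constant $C$,*
$$\mathbb E|U^S-U^V|\le C\,kr\,\eta\log^{5/2}(e/\eta).$$

*Proof.* For $c\in\mathcal C_k$, put $c_k=c$ and $c_{j-1}=\varphi_j(c_j)$. Let $\mathcal B_j$ be the set of all the $c_j$. Take $S,S'$ as in Lemma 2.2.

On $S$, use a maximizer of (4) at every stage. This produces random measures $\pi_0=\mu_S,\pi_1,\dots,\pi_k$ and conditional laws $\rho_j$, with
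$$U^S=\mathbb E[f(\pi_k)-G],\qquad G=\sum_jg_{\pi_{j-1}}(\rho_j).$$
Applying (3) at each stage shows that, simultaneously for all $c$,
$$\langle c,\pi_k\rangle-G\le\langle c_0,\mu_S\rangle+\sum_j\Psi_{\mathcal B_j}(\pi_j-\pi_{j-1}\otimes\rho_j).\tag{11}$$

On $S'$, consider probability measures $\nu$ on $Z_k$ with vertex marginal $\mu_{S'}$. Let $\nu_j$ be the marginal on $Z_j$, and put
$$G'(\nu)=\sum_j\sum_{z\in Z_{j-1}}\nu_{j-1}(z)\,g_z\big(\nu_j(z,\cdot)/\nu_{j-1}(z)\big),$$
where terms of zero mass are omitted. This is a sum of perspectives of convex functions, so it is convex. Its domain is a polytope, on which it is continuous. Backward induction with (3) gives $\max_\nu\langle c,\nu\rangle-G'(\nu)=\langle c_0,\mu_{S'}\rangle$. By Proposition 2.1, for each outcome of $\pi_k$ there is a $\nu$ with
$$\Psi_k(\pi_k-\nu)+G'(\nu)=\max_{c\in\mathcal C_k}\ \langle c,\pi_k\rangle-\langle c_0,\mu_{S'}\rangle.\tag{12}$$

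Fix that outcome. Let the vertices of $S'$ draw their label sequences independently according to $\nu$, giving a measure $\pi'$. By (4), the case $j=k$ of Lemma 2.2, and the definition of $\kappa$,
$$U^{S'}\ge\mathbb Ef(\pi')-G'(\nu)\ge f(\pi_k)-\Psi_k(\pi_k-\nu)-4\kappa(\mathcal B_k)-G'(\nu).$$
Combine this with (11) and (12), take expectations, and use (6):
$$U^S-U^{S'}\le\Psi_{\mathcal B_0}(\mu_S-\mu_{S'})+8\sum_{j=1}^k\kappa(\mathcal B_j).$$

So Lemma 2.3 holds with $\mathcal B_j$ in place of $\mathcal C_j$. By (5), every $\mathcal B_j/r$ satisfies the entropy bound (9) of $\mathcal C_k/r$. The summation in Theorem 2.8 finishes the proof. ∎

We now show that the exponent $k+1$ is necessary.

**Theorem 2.10.** *Let $\mathbb F$ be a finite field and $B\ge1$ an integer. Put $q=|\mathbb F|^B$, $D=B^{k+1}$ and $\theta=(1-1/|\mathbb F|)^k$. The following hold for $r=2$, with an absolute constant $c>0$.*

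*(a) For $k$ maximization stages with public signals, $n(\varepsilon)\ge c\,\theta^2D/\varepsilon^2$ whenever $\varepsilon\le c\theta^2$.*

*(b) For the same class and $D\ge2$, any estimator based on the sampled subproblem needs $cD/\log D$ vertices to have expected error at most $c\theta$.*

*(c) If $|\mathbb F|>k$, then $n(1/100)\ge cD$ for $2k-1$ alternating maximizations and minimizations without signals.*

*Proof.* **The instance.** Labels are vectors in $\mathbb F^B$, and all are allowed. There is no first signal, and $\omega_2,\dots,\omega_k$ are independent and uniform in $\mathbb F^B$.

Half of the vertices are *left* vertices. Each has an index $i\in[B]^{k+1}$ and a bit $t_1\in\{0,1\}$, and its labels are denoted $a_1,\dots,a_k$. The others are *right* vertices. Each has a type $\omega_{k+1}\in\mathbb F^B$, all types being equally frequent, and its last label is denoted $a_{k+1}$.

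For a left-right pair, put $t_j=\langle\omega_j,a_{j-1}\rangle$ for $2\le j\le k+1$. Set $W=1$ if the checks
$$a_j(i_j)=t_j,\qquad j=1,\dots,k+1,$$
all pass. In every other case set $W=0$.

**A strategy.** Let $X_1(i)$ be the majority bit among the left vertices of index $i$, with ties broken arbitrarily. For $j\ge2$, define
$$X_j(i_j,\dots,i_{k+1})=\sum_b\omega_j(b)\,X_{j-1}(b,i_j,\dots,i_{k+1}).$$
At stage $j$ a left vertex writes $X_j(\cdot,i_{j+1},\dots,i_{k+1})$, with entry $i_j$ overwritten by $t_j$. At stage $k$ a right vertex writes $X_{k+1}(\cdot)$, computed from its own type.

The first $k$ checks pass. The discrepancy $t_j-X_j(i_j,\dots,i_{k+1})$ is multiplied by $\omega_{j+1}(i_j)$ at each step. Thus a majority vertex always passes the last check. A minority vertex fails it with probability $\theta$ against a right vertex of uniform type.

**The strategy is optimal on $V$.** Fix any strategy and two left vertices with the same index and different bits. Let $E_j$ be the event that one of them has failed one of the first $j$ checks, or that their labels at stage $j$ differ. The event $E_1$ is certain. Given any history in $E_{j-1}$, the event $E_j$ has probability at least $1-1/|\mathbb F|$. On $E_k$, both vertices pass against at most a fraction $1/|\mathbb F|$ of the right vertices. The two vertices therefore lose at least $\theta$ in total.

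Match each minority vertex with a distinct majority vertex of the same index. If $\gamma$ is the fraction of left vertices in the minority, we obtain
$$U^V=\tfrac12(1-\theta\gamma).\tag{13}$$

**(a)** Make all $2D$ left types equally frequent, so that $\gamma=1/2$. As $N\to\infty$ the sampled types become independent, and we compute in this limit.

Let $n_L,n_R$ count the sampled left and right vertices. Let $Y_n=\sum_i|n_{i0}-n_{i1}|$, where $n_{it}$ counts those of index $i$ and bit $t$. The sample has $(n_L-Y_n)/2$ minority vertices. Running the strategy on the sample gives
$$\mathbb EU^S\ge\frac2{n^2}\,\mathbb E\Big[n_R\Big(n_L-\theta\,\frac{n_L-Y_n}2\Big)\Big]=\Big(1-\frac1n\Big)U^V+\frac{\theta}{2n}\,\mathbb EY_{n-1}.$$
Here we used $\mathbb E[n_Rn_L]=n(n-1)/4$ and $\mathbb E[n_RY_n]=\frac n2\,\mathbb EY_{n-1}$.

Each difference in $Y_{n-1}$ has variance $s^2=(n-1)/(2D)$ and fourth moment at most $s^2+3s^4$. When $s\ge1$, Hölder's inequality bounds its mean absolute value below by $s/2$. Hence, for $n>2D$,
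$$\mathbb EU^S-U^V\ge\frac\theta8\sqrt{\frac Dn}-\frac1{2n}.$$
If also $n\ge64/\theta^2$, the bias is at least $\frac\theta{20}\sqrt{D/n}$ for a large finite $N$. For $\varepsilon\le\theta^2/200$, the choice $n=\lfloor\theta^2D/(21\varepsilon)^2\rfloor$ meets both conditions and gives a bias above $\varepsilon$.

**(b)** Make the two bits equally frequent, with index distributions $P_0$ and $P_1$. Then $\gamma=(1-\mathrm{TV}(P_0,P_1))/2$. With randomly named vertices and $N\to\infty$, the subproblem can be simulated from $n$ samples of each distribution.

Valiant and Valiant [24] prove that, for some absolute $\varepsilon_0>0$, estimating the total variation distance between two distributions on $D$ points within $\varepsilon_0$, with probability $2/3$, requires $\Omega(D/\log D)$ samples. The claim follows from (13) and Markov's inequality.

**(c)** Take the vertices of (a). Replace each signal by a minimization stage, in which the opponent writes a vector $\omega_j$ on every right vertex. A left-right pair uses the vectors of its right vertex and earns $1/8$ if all checks pass. A pair of right vertices earns $1$ if their sequences $(\omega_2,\dots,\omega_k)$ differ.

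On $V$, the opponent can write one uniformly random vector everywhere at each stage. So $U^V\le\frac1{16}-\frac\theta{32}$.

On $S$, the maximizer follows the strategy above with the most frequent $\omega_j$ among the right vertices. Let $\tau$ be the largest fraction of right vertices sharing a whole sequence, and let $n_-$ count the minority vertices. Ordered pairs of right vertices earn at least $n_R^2(1-\tau)$ in total. If $\tau>1/2$, ordered left-right pairs earn at least $\tau n_R(n_L-n_-)/4$. For every $\tau$ it follows that, when $n_L\le2n_R$,
$$U^S\ge\frac{n_R(n_L-n_-)}{4n^2}.$$

The event $n_L>2n_R$ has probability $O(1/n)$. Counting pairs with equal indices gives $\mathbb En_-=O(n^2/D)$. Hence $\mathbb EU^S\ge\frac1{16}-O(1/n+n/D)$. Since $\theta/32\ge1/(32e)>1/100$, take $n$ to be a small constant multiple of $D$. Bounded values of $D$ are absorbed in $c$. ∎

Part (a), with $|\mathbb F|=2$ and $B=\lfloor\log_2q\rfloor$, gives the lower bound in (2). Unused labels are excluded through the reference laws, and a pairwise payoff is a special case of an $r$-wise one.

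With $B=2$ and a prime $|\mathbb F|\in(k,2k]$, part (a) gives $n(\varepsilon)=\Omega(2^k/\varepsilon^2)$ for an alphabet of size at most $4k^2$. Exponential growth in the depth is therefore unavoidable.

### 2.4 Related works and discussion

Vertex sampling was introduced by Goldreich, Goldwasser and Ron [12]. Alon et al. [1] obtained $\tilde O(\varepsilon^{-4})$ vertices for Boolean Max-CSP. Jain, Koehler and Mossel [16] obtained $\tilde O(\varepsilon^{-8})$ for the free energy.

The closest results are the $\varepsilon^{-2}$ bounds of Bender and Krauthgamer [6] for Max-Cut, of He [14] for Max-Cut and Max-2CSP, and of Bei and Wu [5] for Max-$r$CSP. Bernasconi et al. [7] give a bound polynomial in the arity and polylogarithmic in $q$. These results concern one operation, and our contribution is the case $k\ge2$. At $k=1$, Theorem 2.10 is quadratic in $\log q$, so the linear dependence stated in [4, Theorem 4.1] cannot hold as written.

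Earlier methods suggest two routes to nested problems. The first uses the cut distance between a graph and its sample, which is only $O(1/\sqrt{\log n})$ [8], and leads to a sample size exponential in $\varepsilon^{-2}$. The second replaces an inner optimum by its mean over subsamples and applies [7] to the resulting problem of larger arity. The exponent of $1/\varepsilon$ is then multiplied at every stage. Lemma 2.2 avoids both losses, because it compares the two problems only through their partial linearizations.

Several ingredients come from elsewhere:

- Answering a move in one game so as to track another is in the spirit of Blackwell's approachability and of Krasovskii and Subbotin's control with a guide.
- The use of successive conditional laws goes back to Marton's transportation method. See [3] for transportation arguments in mean-field bounds.
- Lemma 2.7 is a multiscale form of Maurey's empirical method.
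- The lower-bound instance adapts the sum-check idea [19] and the online Arthur–Merlin protocols for the index function [10].

Two gaps remain. When $q$ and $\varepsilon$ vary together, the bounds in (2) differ by a power of $\log(1/\varepsilon)$. For the subclass of $k$ alternating optimizations without signals, we only place the exponent of $\log q$ between $\lceil k/2\rceil+1$ and $k+1$.

## 3 Applications to machine learning problems

### 3.1 Marginal MAP and robust inference

Consider a dense Markov random field with a query variable $x_v$ and a hidden variable $y_v$ at each vertex. Marginal MAP [18] asks for
$$\frac1N\max_x\log\sum_y\exp\big(Nf(\pi_{x,y})\big).$$
This equals $U^V+\log q$ for uniform reference laws and $\beta=(\infty,1)$.

For a fixed alphabet, Theorem 2.6 estimates it from $O(\varepsilon^{-2})$ vertices. For large alphabets, Theorem 2.9 gives $\varepsilon^{-2}\log^2q$ up to a power of $\log(1/\varepsilon)$. The payoff may ignore $y$, so Theorem 2.10(a) with $k=1$ matches these orders.

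An adversary who first alters local evidence corresponds to $\beta=(-\infty,\infty,1)$. Independent random local evidence corresponds to $\beta=(0,\infty,1)$. Theorem 2.6 covers both. For fixed $k,q,r$, solving the sampled problem by enumeration takes $2^{O(\varepsilon^{-2})}$ operations, independently of $N$.

### 3.2 Multi-agent control on an arbitrary network

Let the vertices be agents. In each round a controller chooses an action for every agent, an opponent may respond, and the agents move to new states. Public signals represent common noise. By backward induction, (1) is the value of this game over centralized, history-dependent policies.

In models such as epidemic control, an agent's transition also depends on its neighbours. We therefore allow *coupled stages*. These have $\beta_j=0$ and reference laws $p_j(\cdot|z,h(z))$, where
$$h(z)=\sum_{z'}K_j(z,z')\,\pi_x(z').$$
The kernel $K_j$ takes values in $[-1,1]^d$ and is otherwise arbitrary. We assume
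$$\|p_j(\cdot|z,h)-p_j(\cdot|z,h')\|_1\le L\|h-h'\|_\infty.$$

Rates of order $n^{-1/2}$ are known for identical agents or finitely many classes of agents [2, 13, 21]. Graphon analyses assume regularity of the network or convergence in cut norm [11, 15]. The next result needs neither assumption.

**Theorem 3.1.** *With coupled stages allowed, and an absolute constant $C$,*
$$\mathbb E|U^S-U^V|\le C\,k\,r^{3/2}\,\big(2q(1+L)\big)^k\sqrt{d/n}.$$

*Proof.* We modify step 3 of Algorithm 1 at a coupled stage $j$. Call a vector $\lambda$ admissible if $\|\lambda\|_1\le1$ and $\|\lambda\|_\infty\le2/m$. As $\lambda$ ranges over admissible vectors, define
$$\mathcal H=\Big\{z\mapsto\sum_{z'}K_j(z,z')\lambda_{z'}\Big\},\qquad\mathcal H^*=\Big\{z'\mapsto\sum_{z,i}\lambda_{z,i}K_j(z,z')_i\Big\}.$$
We have $\|\lambda\|_2\le\sqrt{2/m}$, and the Frobenius norm of $K_j$ is at most $mq^k\sqrt d$. By the Cauchy–Schwarz inequality, $\Gamma(\mathcal H)$ and $\Gamma(\mathcal H^*)$ are at most $q^k\sqrt{2d/m}$.

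Let $b_j=r(1+L)^{k-j}$, and assume inductively that it bounds the supremum norm on $\mathcal C_j$. Write $p_h$ for the laws $p_j(\cdot|z,h(z))$, and $c_h(z)$ for the mean of $c(z,\cdot)$ under them. If $h,h'\in\mathcal H$ are the fields of $\pi,\pi'$, then for $c\in\mathcal C_j$,
$$\langle c,\pi\otimes p_h-\pi'\otimes p_{h'}\rangle\le\langle c_h,\pi-\pi'\rangle+b_jL\sum_z\pi'(z)\|h(z)-h'(z)\|_\infty.$$
Choose a maximizing coordinate and its sign at each $z$. The last sum then equals $\langle u,\pi-\pi'\rangle$ for some $u\in\mathcal H^*$. Together with (6), this proves (8) with $\varphi_j(\mathcal C_j)$ replaced by
$$\mathcal A=\{c_h+b_jLu:\ c\in\mathcal C_j,\ h\in\mathcal H,\ u\in\mathcal H^*\}.$$

This set is compact, contains $0$, and is bounded by $b_{j-1}$. The value $c_h(z)$ is $\sqrt2$-Lipschitz in the Euclidean norm of the pair $(c(z,\cdot),\,b_jL\,h(z))$. Proposition 2.4 therefore gives
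$$\Gamma(\mathcal A)\le2\Gamma(\mathcal C_j)+3b_jL\,q^k\sqrt{2d/m}.$$
Ordinary stages satisfy the same inequality. Since $\sum_{j=1}^kb_jL\le r(1+L)^k$, every $\kappa_j$ is at most $Cr^{3/2}(2q(1+L))^k\sqrt{d/m}$. Lemma 2.3 holds with $b_0$ in place of $r$, and we sum over the sets $S_l$ as in Theorem 2.6. ∎

For a fixed horizon and fixed $q,d,L,r$, a simulation with $O(\varepsilon^{-2})$ random agents thus determines the value within $\varepsilon$ in expectation, however heterogeneous the network is. By Theorem 2.10, common noise or an opponent can force exponential growth in the horizon, even with uncoupled transitions. By Theorem 2.9, uncoupled problems with neither feature need only polynomially many agents.
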